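\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\atm}{at}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title*{Corrections to Moments of Polynomials in Real Wigner Matrices, Rational Atoms, and the Tenfold Way}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\abstract{Let $P$ be a self-adjoint matrix polynomial in independent real symmetric or antisymmetric Wigner matrices whose entries have all moments. We show that the $1/N$ correction to its spectral moments is given by a finite signed measure with finitely many atoms. The masses of these atoms are rational and independent of the entry distributions, and every rational number occurs. At an energy $E$ where $E-P$ is irreducible, we compute the mass from two Frobenius--Schur indicators $\nu_c,\nu_t\in\{0,\pm1\}$ of $E-P$. It is $\nu_c/4$ at a soft edge, $\nu_c/3$ at a cusp, and $(\nu_c-\nu_t)/4$ in the bulk.}

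\section{Introduction}

Random matrix ensembles are sorted by their symmetries into the three classes of Dyson \cite{Dys62} and, more finely, the ten classes of Altland and Zirnbauer \cite{AZ97}. Wigner's semicircle law does not see this classification, but its first correction does. Let $H$ be drawn from the $N\times N$ Gaussian orthogonal ensemble (GOE), scaled so that its spectrum fills $[-2,2]$. Then $\Ex\Tr H^n=Nm_n+m_n'+\mathrm O(1/N)$, where the \textit{infinitesimal moments} $m_n'$ are the moments of the signed measure \cite{Joh98}
\begin{equation}\label{goe}
\frac14(\delta_{-2}+\delta_2)-\frac{\mathrm dx}{2\pi\sqrt{4-x^2}},\qquad |x|\le2.
\end{equation}
Similar formulas are known for the Laguerre ensembles \cite{DE06,MV22}, the antisymmetric and symplectic Gaussian ensembles \cite{Sch05}, and a single Wigner matrix \cite{EM16}. They contain atoms whose masses are simple fractions, found in each case by explicit calculation.

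The combinatorics of this correction is well understood. Mingo \cite{Min19} showed that $m_n'$ counts symmetric non-crossing annular pairings. Rahman, Munoz George, and Mingo \cite{RMM25} identified these pairings with the orientation double covers of ribbon graphs on the real projective plane. The resulting rule for several matrices is real infinitesimal freeness \cite{CM25}; see \cite{GM26} for Wigner matrices.

Less is known analytically about a polynomial in several matrices. At leading order, its law has an algebraic Cauchy transform and atoms of integer mass for the unnormalised trace \cite{SS15}, and these masses are given by ranks over the free algebra \cite{MSY23}. At the next order, Schultz \cite{Sch05} found the Cauchy transform of the correction for Gaussian linear pencils and showed that it comes from a distribution supported on the limiting spectrum. Chen, Garza-Vargas, and van Handel \cite{CGH24} obtained such distributions at all orders for matrix polynomials in GOE matrices. To our knowledge, it was not known whether the first correction is in general a measure, or what determines its atoms.

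We show that it is always a measure and that its atoms are algebraic invariants, which we compute at irreducible points. The starting observation is that the boundary of a M\"obius band meets the strings crossing the band twice, in the same order. The correction is therefore built from sums $\sum_w\Tr(b_w^2)$ over words $w$ in certain matrices $b_1,\ldots,b_d$. These have the shape of the Frobenius--Schur indicator $|\mathsf G|^{-1}\sum_{g}\chi(g^2)$ of a group character, and they likewise detect real and quaternionic structures.

The results are stated in \S\ref{s1.1} and \S\ref{s1.2}. In Section \ref{s2}, we sum the annular pairings to a ratio of two determinants and deduce the regularity and invariance statements. In Section \ref{s3}, we find the orders of vanishing of these determinants at irreducible points. All of this concerns the global spectrum; for local statistics of polynomials in the bulk, see \cite{GHW26}.

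\subsection{Matrix Polynomials and Infinitesimal Moments}\label{s1.1}

\begin{definition}[Real Wigner families]
Fix $\eps_1,\ldots,\eps_d\in\{\pm1\}$. A \textit{real Wigner family} $X=(X_1,\ldots,X_d)$ consists of independent $N\times N$ Hermitian matrices with $X_i^{\intercal}=\eps_iX_i$. The entries of $\sqrt NX_i$ on and above the diagonal are independent and centred. Those above it are copies of a variable $\xi_i$ with $\Ex|\xi_i|^2=1$, and those on it are copies of a variable $\zeta_i$. The laws of $\xi_i,\zeta_i$ do not depend on $N$ and have all moments. We put
\[
\kappa_{4,i}=\Ex|\xi_i|^4-3,\qquad \kappa_{2,i}=\Ex\zeta_i^2-1-\eps_i.
\]
\end{definition}

Thus, $X_i$ is real symmetric or $\ii$ times a real antisymmetric matrix. The \textit{Gaussian case} has normal entries and $\kappa_{4,i}=\kappa_{2,i}=0$. In that case, for $\eps=(1,-1)$, the matrix $(X_1+X_2)/\sqrt2$ belongs to the Gaussian unitary ensemble and $(X_1+\ii X_2)/\sqrt2$ is real Ginibre. Polynomials in these ensembles are therefore included.

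Let $\cA=\C\langle x_1,\ldots,x_d\rangle$. A matrix $B$ over $\cA$ has an adjoint $B^*$, a transpose $B^t$, and a conjugate $\overline B=(B^t)^*$. The first two reverse products, with $x_i^*=x_i$ and $x_i^t=\eps_ix_i$. On substituting $X$, they become the usual matrix operations.

Let $s=(s_1,\ldots,s_d)$ be a free semicircular family with faithful trace $\tau$. For $P=P^*$, let $\mu_P$ be the spectral measure of $P(s)$ under $\Tr\otimes\tau$. Lemma \ref{mixed} below shows that there are real numbers $m_n'$ with
\[
\Ex\Tr P(X)^n=N\int x^n\,\mathrm d\mu_P(x)+m_n'+\mathrm o(1).
\]

\begin{theorem}[The infinitesimal law]\label{thm1}
Let $P$ be a self-adjoint matrix over $\cA$ and let $X$ be a real Wigner family.
\begin{enumerate}
\item The $m_n'$ are the moments of a unique finite signed measure $\mu_P'$ on $\supp\mu_P$. It is the sum of finitely many atoms and an integrable density that is real analytic off a finite set.
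\item Each mass $\mu_P'(\{E\})$ is rational and depends only on $P$, $E$, and the signs $\eps_i$.
\item If $\mu_P([E-t,E+t])=\mathrm O(t^{3/2})$ as $t\downarrow0$, then $4\mu_P'(\{E\})$ is an integer.
\end{enumerate}
\end{theorem}

\subsection{Irreducible Matrices and Symmetry Classes}\label{s1.2}

For any square matrix $B$ over $\cA$, define
\[
\atm(B)=\mu_{B^*B}'(\{0\}),\qquad \rho_B(t)=\mu_{B^*B}([0,t^2]),\qquad H(B)=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}.
\]
Comparing moments shows that
\[
\mu_P'(\{E\})=\atm(E-P),\qquad \atm(H(B))=2\atm(B).
\]

\begin{definition}[Equivalence and irreducibility]
Square matrices over $\cA$ are \textit{equivalent}, $B\sim B'$, if $U(B\oplus1)V=B'\oplus1$ for some identity blocks and some $U,V$ invertible over $\cA$. A matrix is \textit{full} if it is not a product of rectangular matrices through a smaller size. A full, non-invertible matrix is \textit{irreducible} if it is not a product of two non-invertible square matrices.
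\end{definition}

By the min--max principle, $B\sim B'$ implies $\rho_{B'}(t/C)\le\rho_B(t)\le\rho_{B'}(Ct)$ for some $C$ and all small $t$.

\begin{definition}[Pencils]
A \textit{pencil} is a matrix $\Lambda=c_0-\sum_{i=1}^dc_ix_i$ with $c_i\in M_m(\C)$. It is \textit{reduced} if $c_1,\ldots,c_d$ have no common null vector on either side. It is \textit{stable} if it is not constant and
\[
\dim\sum_{i=0}^dc_iU>\dim U\quad\text{for every subspace }0\ne U\ne\C^m.
\]
A \textit{morphism} $\Lambda'\to\Lambda$ is a pair of complex matrices $(u,v)$ with $\Lambda u=v\Lambda'$. It is an isomorphism if $u$ and $v$ are invertible.
\end{definition}

We use three facts from \cite[\S3.2 and Thm.~5.8.3]{Coh06} and \cite[Sec.~2]{HKV22}, where our equivalence is called stable association.
\begin{enumerate}
\item[(F1)] A full, non-invertible matrix is a product of irreducible ones. Up to order and equivalence, the factors depend only on its equivalence class. The factors of $B\oplus B'$ are those of $B$ and $B'$.
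\item[(F2)] An irreducible matrix is equivalent to a reduced pencil. This pencil is stable and unique up to isomorphism.
\item[(F3)] Let $Z(B)$ be the set of tuples $Y$ of complex matrices, of any size, with $\det B(Y)=0$. Then $B$ is full exactly when some tuple lies outside $Z(B)$. If $B,B'$ are full and $Z(B)\subseteq Z(B')$, then every irreducible factor of $B$ is equivalent to one of $B'$.
\end{enumerate}

\begin{theorem}[Atoms as algebraic invariants]\label{thm2}
\begin{enumerate}
\item The function $\atm$ is additive over direct sums and constant on equivalence classes.
\item Every rational number equals $\atm(B)$ for some $d$, $\eps$, and $B$.
\item If $B$ is full and $\atm(B)\ne0$, then $B$ has irreducible factors $B_1,B_2$, possibly the same, with $B_1\sim\overline{B_2}$ or $B_1\sim B_2^t$.
\end{enumerate}
\end{theorem}

\begin{definition}[Indicators]
Let $B$ be irreducible, and let $\Lambda$ range over the isomorphism class given by (F2). Put $\nu_c=1$ if some $\Lambda$ satisfies $\overline\Lambda=\Lambda$. Put $\nu_c=-1$ if some $\Lambda$ satisfies $\overline\Lambda=j^{-1}\Lambda j$, with $j$ the standard symplectic matrix. Put $\nu_t=\pm1$ if some $\Lambda$ satisfies $\Lambda^t=\pm\Lambda$. An indicator is zero when neither of its cases applies.
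\end{definition}

Lemma \ref{normal} shows that the indicators are well defined. It also shows that $\nu_c\ne0$ exactly when $B\sim\overline B$, and $\nu_t\ne0$ exactly when $B\sim B^t$. Our main result is the following.

\begin{theorem}[Atoms at irreducible points]\label{thm3}
Let $B$ be irreducible. Either $B(s)$ is invertible and $\atm(B)=0$, or one of the following holds as $t\downarrow0$:
\[
\begin{array}{lll}
\text{bulk:}&\quad\rho_B(t)\asymp t,&\quad\atm(B)=(\nu_c-\nu_t)/4;\\[2pt]
\text{cusp:}&\quad\rho_B(t)\asymp t^{4/3},&\quad\atm(B)=\nu_c/3;\\[2pt]
\text{soft edge:}&\quad\rho_B(t)\asymp t^{3/2},&\quad\atm(B)=\nu_c/4.
\end{array}
\]
The last case requires $B\sim B^*$.
\end{theorem}

Any two of the relations $B\sim B^*$, $B\sim\overline B$, and $B\sim B^t$ imply the third. This leaves ten possibilities, which are the classes of \cite{AZ97}. The first five are those with $B\sim B^*$.
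\[
\begin{array}{c|ccccc|ccccc}
&\mathrm A&\mathrm{AI}&\mathrm{AII}&\mathrm D&\mathrm C&\mathrm{AIII}&\mathrm{BDI}&\mathrm{CII}&\mathrm{CI}&\mathrm{DIII}\\\hline
\nu_c&0&1&-1&1&-1&0&1&-1&0&0\\
\nu_t&0&1&-1&-1&1&0&0&0&1&-1\\
\text{bulk atom}&0&0&0&\tfrac12&-\tfrac12&0&\tfrac14&-\tfrac14&-\tfrac14&\tfrac14
\end{array}
\]

\begin{corollary}[Edges and real polynomials]\label{cor}
Let $P=P^*$ and $E\in\supp\mu_P$, and suppose that $E-P$ is irreducible.
\begin{enumerate}
\item If $\supp\mu_P$ misses an open interval with endpoint $E$, then $E$ is a soft edge and $\mu_P'(\{E\})=\nu_c/4$. If $\supp\mu_P\subset(-E,E]$, then $m_n'/E^n\to\nu_c/4$.
\item If $\overline P=P$, then $\nu_c=\nu_t=1$. The mass at $E$ is then $1/4$ at a soft edge, $1/3$ at a cusp, and zero in the bulk.
\end{enumerate}
\end{corollary}

\begin{remark}
If the top homogeneous part of a non-constant scalar polynomial $P$ does not factor, which is the generic situation for $d\ge2$, then $E-P$ is irreducible for every $E$. Theorem \ref{thm3} then determines all atoms of $\mu_P'$. With Theorem \ref{thm2}, it also covers matrices equivalent to direct sums of irreducible ones. We do not give a formula in terms of indicators for arbitrary products; Example \ref{product} shows that $\atm$ is not additive over them.
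\end{remark}

\section{Non-Crossing Annular Pairings and Infinitesimal Laws of Polynomials}\label{s2}

We first describe the correction to a single mixed moment, then sum over words, and finally study the singularities of the sum. For a word $w=i_1\cdots i_n$ and a tuple $b$, write $|w|=n$ and $b_w=b_{i_1}\cdots b_{i_n}$.

\subsection{Order $1/N$ Corrections to Mixed Moments}

A non-empty set $C$ of positions in $w$ determines a subword $w|_C$. It cuts the rest of $w$, read cyclically, into $|C|$ possibly empty \textit{gaps}. With $\chi$ denoting indicator functions, define a weight on non-empty words by
\[
\omega(v)=\sum_u\eps_u\chi_{v=uu}+\sum_{i=1}^d\left(\kappa_{4,i}\chi_{v=iiii}+\kappa_{2,i}\chi_{v=ii}\right).
\]
It is invariant under rotation. The next lemma puts the enumeration of \cite{Min19,RMM25} in the form that we need; compare also \cite{EM16,GM26}.

\begin{lemma}[Mixed moments]\label{mixed}
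We have $\Ex\Tr X_w=N\tau(s_w)+\tau'(w)+\mathrm O(N^{-1/2})$, where
\[
\tau'(w)=\sum_{C\ne\emptyset}\omega(w|_C)\prod_{\text{gaps }v}\tau(s_v).
\]
In particular, $\tau'(w)$ grows at most exponentially in $|w|$.
\end{lemma}

\begin{proof}
In the Gaussian case, $N\,\Ex(X_i)_{pq}(X_i)_{p'q'}=\delta_{pq'}\delta_{qp'}+\eps_i\delta_{pp'}\delta_{qq'}$. The Isserlis--Wick theorem gives a sum over ribbon graphs joining equal letters, with weight $\eps_i$ for each twisted ribbon. The graphs contributing at order one have Euler genus one. By \cite[Prop.~5]{RMM25}, they correspond to symmetric non-crossing annular pairings, with twisted ribbons giving the through strings.

Let the through strings meet the outer circle in $C=\{j_1<\cdots<j_p\}$. By planarity, the other strings form non-crossing pairings of the gaps, and $j_l$ is joined to $-j_{l+k}$ for some fixed $k$ modulo $p$. Symmetry requires $2k\equiv0$, and $k\equiv0$ is forbidden. Hence $p=2k$ and $w|_C=uu$, with weight $\eps_u$. Conversely, all such data give a symmetric non-crossing annular pairing. This proves the Gaussian case.

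In general, expand the trace over closed walks of length $n=|w|$. Only walks using each of their edges at least twice contribute. An isomorphism class of walks with $V$ vertices contributes $\mathrm O(N^{V-n/2})$. If $V\ge n/2$, the underlying graph is one of the following:
\begin{enumerate}
\item a tree with every edge used twice;
\item a tree with one edge used four times and the others twice;
\item a graph with one cycle and every edge used twice.
\end{enumerate}
The weight differs from the Gaussian one in only two cases. Either the four uses of an edge carry the same letter $i$, or the cycle is a loop whose two uses carry the same letter $i$. The differences are $\kappa_{4,i}$ and $\kappa_{2,i}$. In both cases the gaps between these steps are contour walks of edge-disjoint trees, so they are counted by the factors $\tau(s_v)$.
\end{proof}

\subsection{Order $1/N$ Corrections to the Cauchy Transform}

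\begin{definition}[Linearisation]
A \textit{linearisation} $(L,e)$ of $P=P^*$ consists of a Hermitian pencil $L=a_0-\sum_ia_ix_i$ and a coordinate projection $e$. We require that the block $Q$ of $L$ on the range of $1-e$ be invertible over $\cA$, with Schur complement $-P$.
\end{definition}

Linearisations exist \cite{And13}. Indeed, write $P/2=pq^{-1}p'$ with $p,p'$ constant and $q$ a unitriangular pencil, and take
\[
L=\begin{pmatrix}0&p&p'^*\\p^*&0&q^*\\p'&q&0\end{pmatrix}.
\]
If $\overline P=P$, this can be done with $\overline L=L$. For any linearisation, there is a unitriangular $U$ over $\cA$ with
\begin{equation}\label{schur}
L+ze=U^*\big((z-P)\oplus Q\big)U,\qquad e(L+ze)^{-1}e=(z-P)^{-1}.
\end{equation}

Fix a Hermitian pencil $L$ of size $m$. For $A\in M_m(\C)$, put
\[
R(A)=\Big(A-\sum_{i=1}^da_i\otimes s_i\Big)^{-1},\quad G(A)=(\mathrm{id}\otimes\tau)R(A),\quad \cS(Y)=\sum_{i=1}^da_iYa_i.
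\]
Let $\mathcal D$ be the component of the domain of $R$ containing all $A$ with $\|A^{-1}\|$ small. It is closed under adjoints. By moving along $A\pm\ii t$, we see that it contains each point of the domain with semidefinite imaginary part. The Dyson equation \cite[Ch.~9]{MS17}
\begin{equation}\label{dyson}
G^{-1}=A-\cS(G)
\end{equation}
holds throughout $\mathcal D$ by analytic continuation.

For $d$-tuples $b,b'$ of square matrices, write $\Phi_{b,b'}(Y)=\sum_ib_iYb_i'^*$ and $\Phi_b=\Phi_{b,b}$. Let $r(b)$ be the spectral radius of $\Phi_b$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\|\Phi_{b,b'}^n\|^2\le\|\Phi_b^n(1)\|\,\|\Phi_{b'}^n(1)\|,
\end{equation}
so $\Phi_{b,b'}$ has spectral radius at most $\sqrt{r(b)r(b')}$.

\begin{definition}[Twisted transfer operator]
For $A\in\mathcal D$, put $b_i=G(A)a_i$ and
\[
T(Y)=\Phi_{b,\eps\overline b}(Y)=\sum_{i=1}^d\eps_ib_iYb_i^{\intercal}.
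\]
Let $T_+$ and $T_-$ be the restrictions of $T$ to the symmetric and antisymmetric matrices, and put $D_\pm=\det(1-T_\pm)$.
\end{definition}

The operator $T$ adds one twisted ribbon. It is known in physics as the Cooperon kernel.

\begin{lemma}[Spectral radius]\label{radius}
Let $A\in\mathcal D$ and $\Gamma=(\mathrm{id}\otimes\tau)(RR^*)$. Then $r=r(b)<1$ and
\begin{equation}\label{rbound}
(1-r)^{-1}\le\|G^{-1}\|^2\Tr\Gamma.
\end{equation}
The eigenvalues of $T$ have modulus at most $r$. Those of each $b_i$, and those of $Y\mapsto G\cS(Y)G$, have modulus less than one.
\end{lemma}

\begin{proof}
Apply \eqref{dyson} with coefficients $a_i\oplus a_i$ at $\left(\begin{smallmatrix}A&-1\\0&A'\end{smallmatrix}\right)$, first for $A^{-1},A'^{-1}$ small. The upper right block says that $\Gamma'=(\mathrm{id}\otimes\tau)(R(A)R(A'))$ satisfies $\Gamma'=G(A)(1+\cS(\Gamma'))G(A')$. Continue to $\mathcal D\times\mathcal D$ and take $A'=A^*$ to get $\Gamma-\Phi_b(\Gamma)=GG^*$. Hence $\sum_n\Phi_b^n(GG^*)\le\Gamma$.

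As $r^n\le\Tr\Phi_b^n(1)$, this proves $r<1$ and \eqref{rbound}. The other claims follow from \eqref{cs}, using the tuple at $A^*$ for the last one, and from $b_i^nb_i^{*n}\le\Phi_b^n(1)$.
\end{proof}

We may thus define $\log D_\pm=\Tr\log(1-T_\pm)$ on $\mathcal D$ using the principal branch.

\begin{proposition}[Determinant formula]\label{det}
If $(L,e)$ linearises $P$, then for large $z$,
\[
\sum_{n\ge0}\frac{m_n'}{z^{n+1}}=\frac{\mathrm d}{\mathrm dz}F(a_0+ze),\qquad
F=\frac12\log\frac{D_+}{D_-}-\sum_{i=1}^d\Big(\frac{\kappa_{4,i}}4\Tr b_i^4+\frac{\kappa_{2,i}}2\Tr b_i^2\Big).
\]
\end{proposition}

\begin{proof}
Suppose first that the matrices $A^{-1}a_i$ are small. We claim that
\begin{equation}\label{cyc}
-\sum_{w\ne\emptyset}\frac{\tau'(w)}{|w|}\Tr(A^{-1}a)_w=-\sum_{v\ne\emptyset}\frac{\omega(v)}{|v|}\Tr b_v=F(A).
\end{equation}
Insert Lemma \ref{mixed} on the left. By rotation invariance, we may require the last position of $w$ to lie in $C$ if we replace $1/|w|$ by $1/|C|$. Each gap then sums to $G(A)$, which gives the first equality. The map $Y\mapsto b_uY^{\intercal}b_u^{\intercal}$ has trace $\Tr b_u^2$, so
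\[
\sum_{|u|=k}\eps_u\Tr b_u^2=\Tr T_+^k-\Tr T_-^k.
\]
This gives the second equality. The derivative of the left side of \eqref{cyc} in the direction $e$ is $\Tr\otimes\tau'$ applied termwise to the power series $e(A-\sum_ia_ix_i)^{-1}$.

Now take $A=a_0+ze$ with $z$ large, and replace each $x_i$ by $tx_i$. By \eqref{schur}, we have proved the formula for $P(tx)$ when $t$ is small. For $z$ large enough, its left side is holomorphic in $|t|<2$ and its right side is meromorphic there. The right side is regular at $t=1$ by Lemma \ref{radius}, so the formula holds there too.
\end{proof}

\subsection{Atoms of the Infinitesimal Law}

\begin{proof}[of Theorem \ref{thm1}, parts 1 and 2]
By \eqref{schur} and Lemma \ref{radius}, the function $f(z)=\frac{\mathrm d}{\mathrm dz}F(a_0+ze)$ is holomorphic off $\supp\mu_P$. It satisfies $f(\overline z)=\overline{f(z)}$ because the $m_n'$ are real. Lemma \ref{radius} also shows that the polynomial system $G(A-\cS(G))=1$ has invertible Jacobian in $G$. Hence $G(a_0+ze)$ is algebraic in $z$, and so are $D_\pm$ and $\Tr b_i^p$.

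These functions have convergent Puiseux expansions on an upper half-disk about each real $E$. Let $n_\pm\in\mathbb Q$ be the leading exponents of $D_\pm$. The traces $\Tr b_i^p$ are bounded by $m$, so their expansions have no negative exponents. Therefore, for some $c>0$,
\[
f(z)=\frac{\alpha_E}{z-E}+\mathrm O(|z-E|^{c-1}),\qquad \alpha_E=\frac{n_+-n_-}2.
\]
At all but finitely many $E$, the function $f$ continues analytically from above and $\alpha_E=0$. Collapsing the contour in Cauchy's formula onto the real axis shows that $f$ is the Cauchy transform of
\[
\mu_P'=\sum_E\alpha_E\delta_E-\frac1\pi\im f(x+\ii0)\,\mathrm dx.
\]
Uniqueness follows from the Weierstrass theorem. The numbers $\alpha_E$ involve neither $\kappa_{4,i}$ nor $\kappa_{2,i}$.
\end{proof}

Since $(L,1)$ linearises $-L$, we have in particular
\begin{equation}\label{order}
\atm(L)=\lim_{\eta\downarrow0}\frac{\log|D_+/D_-|(a_0+\ii\eta)}{2\log\eta}.
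\end{equation}
In other words, each eigenvalue $\lambda$ of $T_\pm$ with $|1-\lambda|\asymp\eta^\theta$ contributes $\pm\theta/2$ to the atom.

\begin{lemma}[Change of spectral direction]\label{direction}
If $(L,e)$ linearises $P$, then $\atm(P)=\atm(L)$.
\end{lemma}

\begin{proof}
Put $A_t=a_0+\ii\eta(e+t(1-e))$ for $0<\eta\le1$. By \eqref{schur}, $\|R(A_0)\|\le C/\eta$. Hence $A_t\in\mathcal D$ when $|t|<1/C$, and also when $\re t>0$. On this fixed neighbourhood of $[0,1]$, the holomorphic function $t\mapsto(\log D_+-\log D_-)(A_t)$ has imaginary part bounded by $\pi m^2/2$.

The gradient estimate for harmonic functions bounds its derivative on $[0,1]$, uniformly in $\eta$. Its values at $t=0$ and $t=1$ thus differ by $\mathrm O(1)$. Divide their real parts by $2\log\eta$ and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[of Theorem \ref{thm2}, part 1]
Additivity is immediate from the moments, and $\atm(1)=0$. Let $P=P^*$ and let $U$ be invertible over $\cA$. Choose a linearisation, with pencil $L$, of
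\[
\begin{pmatrix}0&0&U\\0&P&-1\\U^*&-1&0\end{pmatrix}.
\]
Eliminating the last two block rows and columns of this matrix leaves $UPU^*$. Eliminating the first and third leaves $P$. Both eliminated blocks are invertible over $\cA$.

By transitivity of Schur complements, the same $L$ linearises $P$ and $UPU^*$, with different projections. Lemma \ref{direction} gives $\atm(UPU^*)=\atm(P)$. Now apply this to the identity $H(UBV)=(U\oplus V^*)H(B)(U\oplus V^*)^*$.
\end{proof}

At $A=a_0+\ii\eta$, the operator $R$ is normal, so
\begin{equation}\label{deriv}
\Gamma=-\frac{\im G}\eta,\qquad \Tr\Gamma=\int\frac{\mathrm d\mu_L(x)}{x^2+\eta^2},\qquad \|\partial_\eta G\|\le\|\Gamma\|.
\end{equation}

\begin{proof}[of Theorem \ref{thm1}, part 3]
Let $L$ linearise $P-E$, so that $\rho_L(t)=\mathrm O(t^{3/2})$. By \eqref{deriv}, $\Tr\Gamma=\mathrm O(\eta^{-1/2})$ and $G=G_0+\mathrm O(\eta^{1/2})$ for some $G_0$. Equations \eqref{dyson} and \eqref{rbound} then give $1-r\gtrsim\eta^{1/2}$.

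Consider the eigenvalues $\lambda$ of $T$ that tend to one. Their sum is an analytic function of $T$ near its limit, so $\sum(1-\lambda)=\mathrm O(\eta^{1/2})$. Each term has real part at least $1-r$, hence $\re(1-\lambda)\asymp\eta^{1/2}$.

At $A=a_0+z$, with $z$ in an upper half-disk, we have a Puiseux expansion $1-\lambda=c(z/\ii)^\theta+\cdots$ with $c\neq0$ and $\theta>0$. Its real part is positive throughout the half-disk, which forces $\re c>0$. Thus every $\theta$ equals $1/2$. Now use \eqref{order} and Lemma \ref{direction}.
\end{proof}

\begin{example}[Products of real Ginibre matrices]\label{product}
Let $y_j=(x_{2j-1}+\ii x_{2j})/\sqrt2$, with $\eps_{2j-1}=1$ and $\eps_{2j}=-1$. We show that
\[
\atm(y_1\cdots y_k)=\frac k{2(k+1)}.
\]
Index rows and columns by $1,1',\ldots,k,k'$. Let $L$ be the Hermitian pencil whose non-zero entries on or above the diagonal are $-y_j$ at $(j,j')$ and $1$ at $(j',j+1)$. With $e$ projecting onto the indices $1,k'$, it linearises $H(\pm y_1\cdots y_k)$.

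Here $\cS(Y)$ is the diagonal of $Y$ with the entries $j,j'$ exchanged, and $T(Y)=G\cS(Y)G^{\intercal}$. In particular, $D_-=1$. At $A=a_0+ze$, equation \eqref{dyson} splits into blocks on $\{1\}$, $\{j',j+1\}$, and $\{k'\}$. Put $p_j=G_{jj}$, $q_j=G_{j'j'}$, and $h=1+p_1q_1$. The blocks give
\[
p_1=q_k=\frac hz,\quad p_{j+1}=hp_j,\quad q_j=hq_{j+1},\quad G_{j',j+1}=G_{j+1,j'}=h.
\]
Hence $p_jq_j=h-1$ and $h^{k+1}=z^2(h-1)$.

Write the diagonal of $Y$ as $Y_{jj}=p_ju_j$ and $Y_{j'j'}=q_jv_j$. Then $T$ acts on diagonals by
\[
u_j\mapsto hu_{j-1}+(h-1)v_j,\qquad v_j\mapsto hv_{j+1}+(h-1)u_j,
\]
where $u_0=v_{k+1}=0$. With $\mathsf S$ the $k\times k$ nilpotent shift and $\mathsf E_{11}$ a matrix unit,
\begin{align*}
D_+&=\det\big((1-h\mathsf S^{\intercal})(1-h\mathsf S)-(h-1)^2\big)\\
&=h^k\det(2-\mathsf S-\mathsf S^{\intercal}-h\mathsf E_{11})=h^k(k+1-kh).
\end{align*}
As $|h|\asymp|z|^{2/(k+1)}$ near zero, $\atm(H(y_1\cdots y_k))=k/(k+1)$, which proves the claim.
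\end{example}

\begin{proof}[of Theorem \ref{thm2}, part 2]
We use Theorem \ref{thm3}, whose proof does not depend on this part. For $\eps=(1,1)$, the pencil $x_1+\ii x_2$ has $\nu_c=0$ and $\nu_t=1$. It is in the bulk by the quarter-circle law, so its atom is $-1/4$. The values of $\atm$ thus form an additive submonoid of $\mathbb Q$ containing numbers of both signs, which must be a group. By Example \ref{product}, this group contains $1/(2k+2)$ for all $k\ge1$.
\end{proof}

\section{Stable Pencils, Symmetries, and Atoms at Irreducible Points}\label{s3}

By \eqref{order}, we must find the eigenvalues of $T$ that tend to one and their rates of convergence. The limiting eigenvectors turn out to be symmetries of the pencil, while the rates are set by the spectral density.

We borrow the balancing transformation and the cubic equation from the analysis of the Dyson equation in \cite{AEK19,AEK20}. The flatness hypothesis made there usually fails for linearisations, and stability takes its place. For the edges of quadratic polynomials, see \cite{FKN23}. Throughout this section, $A=a_0+\ii\eta$ with $0<\eta\le1$.

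\subsection{Symmetries and Boundary Values of the Dyson Equation}

\begin{lemma}[Normal forms]\label{normal}
A non-zero morphism of stable pencils is an isomorphism, and every endomorphism of a stable pencil $\Lambda$ is scalar. Moreover, after replacing $\Lambda$ by an isomorphic pencil, we have the following.
\begin{enumerate}
\item If $\overline\Lambda\cong\Lambda$, then $\overline\Lambda=j^{-1}\Lambda j$, where $j$ is the identity or the standard symplectic matrix. The sign $j^2=\nu_c$ is uniquely determined.
\item If $\Lambda^t\cong\Lambda$, then $\Lambda^t=\nu_t\Lambda$ for a unique sign $\nu_t$.
\item If $\Lambda^*\cong\Lambda$, then $\Lambda^*=\Lambda$. If also $\nu_c\ne0$, we can arrange at the same time that $\overline\Lambda=\nu_c\nu_t\,j^{-1}\Lambda j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is Schur's lemma for stable representations \cite{Kin94}. For a morphism $(u,v)\colon\Lambda'\to\Lambda$, the coefficients of $\Lambda'$ map $\ker u$ into $\ker v$, and those of $\Lambda$ map $\operatorname{ran}u$ into $\operatorname{ran}v$. Stability gives $\dim\ker v\ge\dim\ker u$ and $\operatorname{rank}v\ge\operatorname{rank}u$. Both are therefore equalities, so the kernel and range of $u$ are each zero or the whole space. For an endomorphism, subtract an eigenvalue of $u$.
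\begin{enumerate}
\item If $\Lambda u=v\overline\Lambda$, then $(u\overline u,v\overline v)$ is a scalar automorphism. The scalar is real and its sign is invariant. Rescale it to $\pm1$. Then $u,v$ define real or quaternionic structures, and bases can be chosen with $u=v=j$.
\item If $\Lambda u=v\Lambda^t$, then $(v^{\intercal},u^{\intercal})$ is another such isomorphism. It therefore equals $\nu(u,v)$ for an invariant sign $\nu$, and $(\Lambda u)^t=\nu\Lambda u$.
\item The same argument with adjoints gives a unimodular scalar, which rescaling removes. Now let $\Lambda$ be Hermitian and $\Lambda u=v\overline\Lambda$, with $u\overline u=\nu_c$. Taking adjoints and using uniqueness gives $\overline\Lambda=\sigma u^*\Lambda u$ with $\sigma$ real. Conjugating this identity gives $\sigma^2=1$. A congruence makes $u=j$, and then $(\Lambda j)^t=\sigma\nu_c\Lambda j$.
\end{enumerate}
\end{proof}

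The next lemma is standard in the Perron--Frobenius theory of completely positive maps \cite{EH78}.

\begin{lemma}[Fixed points]\label{fixed}
Suppose that $\sum_ib_i^*Vb_i=V$ and $\Phi_{b'}(W')=W'$, with $V,W'>0$. Then the fixed points of $\Phi_{b,b'}$ are the matrices $uW'$ with $b_iu=ub_i'$ for all $i$.
\end{lemma}

\begin{proof}
Such matrices are clearly fixed. Conversely, for $Y=uW'$, expanding gives
\[
\sum_i\Tr\big[V(b_iu-ub_i')W'(b_iu-ub_i')^*\big]=2\re\Tr\big[V(Y-\Phi_{b,b'}(Y))u^*\big].
\]
Each term on the left is non-negative.
\end{proof}

For any Hermitian pencil, put $W=-\im G$ and $\Omega=\im G^{-1}=\eta+\cS(W)$. These are positive definite, and
\begin{equation}\label{ward}
W=G\Omega G^*=G^*\Omega G,\qquad W-\Phi_b(W)=\eta GG^*.
\end{equation}
Congruence by $g>0$ sends $a_i,\Omega$ to $ga_ig,g\Omega g$, and sends $G,W$ to $g^{-1}Gg^{-1}$, $g^{-1}Wg^{-1}$. It changes $b$ by a similarity, so it preserves the spectra of $T_\pm$.

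\begin{lemma}[Balancing]\label{balance}
Let $g$ be the positive solution of $g^2\Omega g^2=W$. After congruence by $g$, we have $W=\Omega$, the matrix $G$ is unitary and commutes with $W$, and $\cS$ is a Hilbert--Schmidt contraction. As $\eta\downarrow0$, the matrices $ga_ig$, $0\le i\le d$, stay bounded, and $\det g$ stays bounded away from zero.
\end{lemma}

\begin{proof}
After the congruence, $W=GWG^*=G^*WG$, so $(GG^*)W(GG^*)=W$. The equation $YWY=W$ has only one positive solution. Hence $GG^*=1$, and $G$ commutes with $W$.

The map $\cS$ is self-adjoint and positivity preserving, with $\cS(W)\le W$. It is therefore a contraction. This bounds $\sum_{i\ge1}\Tr a_i^2=\Tr\cS(1)$, and the real part of \eqref{dyson} then bounds $a_0$.

In the original coordinates, $(\det g)^2=|\det G|$ and
\[
\int\log|x+\ii\eta|\,\mathrm d\mu_L(x)=-\log|\det G|+\frac12\re\sum_i\Tr b_i^2.
\]
Indeed, \eqref{dyson} shows that the two sides have the same derivative in $\eta$, and their difference vanishes at infinity. For $\eta\le1$ the integral is bounded above, and the last sum is bounded by Lemma \ref{radius}.
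\end{proof}

For a tuple $b$, define the pencil $\Lambda_b=1+\sum_ib_i^2-\sum_ib_ix_i$. The Dyson equation is equivalent to
\begin{equation}\label{lambda}
G\Big(A-\sum_ia_ix_i\Big)=\Lambda_b.
\end{equation}
This identity turns statements about $b$ into statements about the pencil. We call a tuple \textit{irreducible} if it has no non-trivial common invariant subspace.

\begin{proof}[of Theorem \ref{thm2}, part 3]
Let $L$ linearise $H(B)$. It is full and $\atm(L)\ne0$. By \cite{MSY23}, $\mu_L$ has no atom at zero because $L$ is full, so $\eta\Tr W\to0$.

Balance for each $\eta$, which replaces $\ii\eta$ by $\ii Y$ with $Y=\eta g^2$. In the new coordinates, $0\le Y\le W$, so $\Tr Y^2\le\Tr YW$. The last trace is unchanged by congruence, and so tends to zero. Along a subsequence, the balanced data thus converge to $L^0$, $G^0$, and $b^0$, with $G^0$ unitary, $r(b^0)\le1$, and $G^0L^0=\Lambda_{b^0}$. The lower bound on $\det g$ gives $Z(L^0)\subseteq Z(L)$.

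By \eqref{order}, $\Phi_{b^0,\eps\overline{b^0}}$ has eigenvalue one. Put $b^0$ in block triangular form with irreducible diagonal blocks. For some blocks $\beta,\beta'$, the map $\Phi_{\beta,\eps\overline{\beta'}}$ has eigenvalue one, so $r(\beta)=r(\beta')=1$ by \eqref{cs}. The Perron--Frobenius theorem \cite{EH78} supplies the positive definite fixed points required in Lemma \ref{fixed}. Hence $\beta$ is similar to $\eps\overline{\beta'}$, and
\[
Z(\Lambda_\beta)\subseteq Z(L)\cap Z(\overline L).
\]

It remains to see that $\Lambda_\beta$ is not invertible. After a similarity, $\sum_i\beta_i^*\beta_i=1$. Write $s_i=\ell_i+\ell_i^*$ on the full Fock space. Then
\[
\Lambda_\beta(s)=\Big(1-\sum_i\beta_i\otimes\ell_i^*\Big)\Big(1-\sum_i\beta_i\otimes\ell_i\Big).
\]
The operator $\sum_i\beta_i\otimes\ell_i$ is an isometry raising the degree, so the last factor is not bounded below. By (F3), $L\sim B\oplus B^*$ and $\overline L\sim\overline B\oplus B^t$ therefore share an irreducible factor. Now apply (F1), taking adjoints if necessary.
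\end{proof}

We turn to Theorem \ref{thm3}. By (F2) and Theorem \ref{thm2}(1), we may replace $B$ by a stable pencil $\Lambda$ of size $m$. We choose $\Lambda$ as in Lemma \ref{normal} and distinguish two types.
\begin{itemize}
\item \textit{Type I}: $\Lambda=\Lambda^*$. We take $L=\Lambda$, so $\atm(B)=\atm(L)$.
\item \textit{Type II}: $\Lambda\not\cong\Lambda^*$. We take $L=H(\Lambda)$, so $\atm(B)=\atm(L)/2$.
\end{itemize}
For $L=H(\Lambda)$, the identity $(L+\ii\eta)^{-1}=(L-\ii\eta)(L^2+\eta^2)^{-1}$ shows that $\re G$ is block off-diagonal. It also shows that $W=W_1\oplus W_2$, with $\Tr W_1=\Tr W_2$.

Unless $\nu_c=\nu_t=0$, there are a sign $\sigma$ and a real orthogonal matrix $J$ with $\overline L=\sigma J^{-1}LJ$, as follows:
\begin{equation}\label{J}
\begin{array}{llll}
\text{type I:}&J=j,&\sigma=\nu_c\nu_t,\quad&J^2=\nu_c;\\[2pt]
\text{type II, }\nu_c\ne0\text{:}\quad&J=j\oplus(-j),\quad&\sigma=-1,&J^2=\nu_c;\\[2pt]
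\text{type II, }\nu_t\ne0\text{:}&J=\left(\begin{smallmatrix}0&1\\-\nu_t&0\end{smallmatrix}\right),&\sigma=-1,&J^2=-\nu_t.
\end{array}
\end{equation}
Since $(\eps_is_i)_i$ has the same law as $s$, it follows that
\begin{equation}\label{Gbar}
\overline G=J^{-1}G^*J\quad(\sigma=1),\qquad \overline G=-J^{-1}GJ\quad(\sigma=-1).
\end{equation}

\begin{proposition}[Boundary values]\label{boundary}
In both types, $G$ has an invertible limit $G_0$ as $\eta\downarrow0$. There are $\gamma\in[0,1]$ and $W_0>0$ such that
\[
W=\eta^\gamma(W_0+\mathrm o(1)),\qquad 1-r\asymp\eta^{1-\gamma}.
\]
The tuple $b^0=(G_0a_i)_{i\ge1}$ is irreducible in type I. In type II, its only possible non-trivial invariant subspaces are $\C^m\oplus0$ and $0\oplus\C^m$.
\end{proposition}

\begin{proof}
\begin{enumerate}
\item We first bound $G$ for $L=H(\Lambda)$, with $\Lambda$ any stable pencil. This covers type I too, where $H(\Lambda)$ is unitarily equivalent to $\Lambda\oplus(-\Lambda)$.

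The balancing matrix has the form $g_1\oplus g_2$. Let $p_1\ge\cdots\ge p_m$ and $q_1\ge\cdots\ge q_m$ be the eigenvalues of $g_1$ and $g_2$. By Lemma \ref{balance}, the matrices $g_1c_ig_2$ are bounded and $\prod_lp_lq_l\gtrsim1$. If $m=1$, this bounds $p_1q_1$.

If $m\ge2$, fix $1\le l<m$. Restrict each $c_i$ to the top $m-l$ eigenvectors of $g_2$ and project onto the top $l$ eigenvectors of $g_1$. By stability and compactness, the largest norm of these compressions is bounded below. Hence $p_lq_{m-l}\lesssim1$. The determinant bound now gives $p_mq_m\gtrsim1$, and so
\[
p_1q_1\le\frac{(p_1q_{m-1})(p_{m-1}q_1)}{p_mq_m}\lesssim1.
\]
This bounds the off-diagonal blocks of $G$ and the product $\|W_1\|\|W_2\|$. As $\Tr W_1=\Tr W_2$, all of $G$ is bounded. Being algebraic, it has a limit $G_0$, which is invertible by \eqref{dyson}.

\item Let $U$ be invariant under $b^0$ and put $V=\sum_{i\ge0}a_iU$. By \eqref{lambda}, $G_0L=\Lambda_{b^0}$, so $\dim V\le\dim U$. In type I, stability makes $U$ trivial.

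In type II, let $U_1=\{y:(y,0)\in U\}$, and let $U_2$ be the second projection of $U$. Then
\[
\dim V\ge\dim\sum_{i\ge0}c_i^*U_1+\dim\sum_{i\ge0}c_iU_2.
\]
Both $\Lambda$ and $\Lambda^*$ are stable, so each of $U_1,U_2$ is $0$ or $\C^m$. If $U_1=0$ and $U_2=\C^m$, then $U$ and $V$ are the graphs of a morphism $\Lambda\to\Lambda^*$. This morphism is zero, so $U=0\oplus\C^m$.

\item The Puiseux expansion gives $W=\eta^\gamma(W_0+\mathrm o(1))$ with $0\ne W_0\ge0$, and $\gamma\le1$ by \eqref{deriv}. By \eqref{ward}, $\Phi_{b^0}(W_0)\le W_0$, so the range of $W_0$ is invariant under $b^0$. In type II, the two blocks of $W_0$ have equal traces. Step 2 thus gives $W_0>0$ in both types.

Now $W-\Phi_b(W)$ lies between two positive multiples of $\eta^{1-\gamma}W$. Iterating these inequalities gives $1-r\asymp\eta^{1-\gamma}$.
\end{enumerate}
\end{proof}

If $\gamma=1$, then $G_0$ is Hermitian and $r(b^0)<1$. The implicit function theorem extends $G(a_0+z)$ analytically to a neighbourhood of zero, with Hermitian values for real $z$. Hence $L(s)$ is invertible, and $\atm(B)=0$ by Theorem \ref{thm1}. This is the first alternative of Theorem \ref{thm3}.

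From now on, let $\gamma<1$. By \eqref{deriv} and Karamata's Tauberian theorem,
\begin{equation}\label{rho}
\rho_B(t)\asymp t^{1+\gamma}.
\end{equation}
Putting $\Omega_0=\cS(W_0)$, we obtain from \eqref{ward} that
\begin{equation}\label{ward0}
W_0=G_0\Omega_0G_0^*=G_0^*\Omega_0G_0,\quad \Phi_{b^0}(W_0)=W_0,\quad \sum_ib_i^{0*}\Omega_0b_i^0=\Omega_0.
\end{equation}
The limit $T_0$ of $T$ has bounded powers by \eqref{cs}, so it has no non-trivial Jordan block at one. By Lemma \ref{fixed}, its fixed space is
\[
\mathcal F=\big\{u\overline{W_0}:b_i^0u=\eps_iu\overline{b_i^0}\text{ for all }i\big\}.
\]
We call such a $u$ an \textit{intertwiner}. By \eqref{lambda}, it gives a morphism
\begin{equation}\label{morphism}
\big(u,\,G_0^{-1}u\overline{G_0}\big)\colon\overline L\to L.
\end{equation}

Let $\nu$ be the trace of transposition on $\mathcal F$. It is the number of eigenvalues of $T_+$ tending to one, minus the corresponding number for $T_-$.

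\begin{lemma}[The sign of a fixed point]\label{sign}
If $b^0$ is irreducible and $u$ is an intertwiner with $u\overline u=\pm1$, then $\dim\mathcal F=1$ and $\nu=u\overline u$.
\end{lemma}

\begin{proof}
By Schur's lemma, $Y=u\overline{W_0}$ spans $\mathcal F$. Thus $Y^{\intercal}=\nu Y$, and
\[
u\overline u=\nu\,Y\overline{W_0}^{\,-1}Y^*W_0^{-1}.
\]
The matrix multiplying $\nu$ has positive trace.
\end{proof}

\subsection{Atoms in the Bulk}

\begin{proposition}[Bulk atoms]\label{bulk}
If $\gamma=0$, then $\atm(B)=(\nu_c-\nu_t)/4$.
\end{proposition}

\begin{proof}
Here $\im G_0=-W_0<0$. The tuple $b^0$ is irreducible in type II as well. Indeed, invariance of either coordinate subspace would force a diagonal block of $G_0$ to vanish, by \eqref{lambda}. There are three cases.
\begin{enumerate}
\item If $\nu_c=\nu_t=0$, there is no non-zero morphism $\overline L\to L$. Hence $\mathcal F=0$ and $\atm(L)=0$.
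\item If $\sigma=1$, we are in type I with $\nu_c=\nu_t$. Every morphism $\overline L\to L$ is a multiple of $(J,J)$. A non-zero intertwiner would give $\overline{G_0}=J^{-1}G_0J$ by \eqref{morphism}, and then $G_0=G_0^*$ by \eqref{Gbar}. So again $\mathcal F=0$ and $\atm(L)=0$.
\item If $\sigma=-1$, then \eqref{Gbar} gives $\eps_i\overline{b_i}=J^{-1}b_iJ$ for every $\eta$. By Lemma \ref{sign}, exactly one eigenvalue of $T$ tends to one, and $\nu=J^2$. Moreover, $T(YJ)=\Phi_b(Y)J$, so this eigenvalue is the Perron--Frobenius eigenvalue $r$. As $1-r\asymp\eta$, equation \eqref{order} gives $\atm(L)=\nu/2$.
\end{enumerate}
By \eqref{J}, the last case gives $\atm(B)=\nu_c/2$ in type I, where $\nu_t=-\nu_c$. In type II it gives $\nu_c/4$ or $-\nu_t/4$, the other indicator being zero.
\end{proof}

\subsection{Atoms at Soft Edges and Cusps}

\begin{proposition}[Edge and cusp atoms]\label{edge}
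If $0<\gamma<1$, then $\gamma\in\{1/2,1/3\}$ and $\atm(B)=\nu_c(1-\gamma)/2$. In type II, $\gamma=1/3$.
\end{proposition}

\begin{proof}
Now $G_0$ is Hermitian. We find $\nu$, then $\gamma$, and finally the rates at which the eigenvalues of $T$ approach one.
\begin{enumerate}
\item \textit{The signed count.} If $\nu_c\ne0$, then \eqref{Gbar} gives $\overline{G_0}=\sigma J^{-1}G_0J$, so $J$ is an intertwiner. In type I, Lemma \ref{sign} gives $\nu=\nu_c$. This also holds for $\nu_c=0$, by \eqref{morphism}.

In type II, $G_0$ is block off-diagonal. By Proposition \ref{boundary}, $b^0$ is a direct sum of two irreducible tuples that are not similar. If $\nu_c\ne0$, Lemma \ref{sign} applies to each summand and gives $\nu=2\nu_c$. If $\nu_c=0$, then \eqref{morphism} shows that elements of $\mathcal F$ have zero diagonal blocks. The map $T_0$ preserves the two off-diagonal blocks and transposition exchanges them, so $\nu=0$.

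\item \textit{Expansion of the Dyson equation.} By \eqref{ward0}, the first part of Lemma \ref{balance} applies to $G_0,W_0,\Omega_0$. After one fixed congruence, which is block diagonal in type II, we have
\[
G_0^2=1,\qquad G_0W_0=W_0G_0,\qquad \cS(W_0)=W_0,
\]
and $\cS$ is a Hilbert--Schmidt contraction. The spectral parameter becomes $\ii\eta M$ for a fixed $M>0$.

Put $\Delta=G-G_0$. By \eqref{deriv}, $\Delta=\eta^\gamma(\Delta_0+\mathrm o(1))$ with $\im\Delta_0=-W_0$. Let $\mathcal B(Y)=G_0YG_0-\cS(Y)$, which is self-adjoint. Expanding \eqref{dyson} gives
\begin{equation}\label{expand}
\mathcal B(\Delta)=-\ii\eta M+(G_0\Delta)^2G_0-(G_0\Delta)^3G_0+\mathrm O(\eta^{4\gamma}).
\end{equation}
The kernel $\mathcal K$ of $\mathcal B$ is the fixed space of $\Phi_{b^0}$. By Lemma \ref{fixed}, it is spanned by $W_0$ in type I and by the two blocks of $W_0$ in type II.

Write $\Delta=K+K^\perp$, with $K\in\mathcal K$ and $K^\perp\perp\mathcal K$. Then $K^\perp=\mathrm O(\eta+\eta^{2\gamma})$, so $\Delta_0\in\mathcal K$. It follows that $\Delta_0=cW_0$ with $\im c=-1$. In type II, this uses the fact that $\re G$ is block off-diagonal. Pairing \eqref{expand} with $W_0$ gives
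\begin{equation}\label{cubic}
\ii\eta\Tr(W_0M)=\Tr(W_0\Delta G_0\Delta)-\Tr(W_0\Delta G_0\Delta G_0\Delta)+\mathrm O(\eta^{4\gamma}).
\end{equation}
If $\Tr(G_0W_0^3)\ne0$, the right side has order $\eta^{2\gamma}$, so $\gamma=1/2$.

\item \textit{The cubic term.} Suppose that $\Tr(G_0W_0^3)=0$, as is always the case in type II. In both types we then have
\begin{equation}\label{vanish}
\Tr(W_0K_1G_0K_2)=0\quad\text{for all }K_1,K_2\in\mathcal K.
\end{equation}
The right side of \eqref{cubic} is now $\mathrm O(\eta^{1+\gamma}+\eta^{3\gamma})$, so $\gamma\le1/3$.

The Hermitian matrix $h=G_0W_0^2$ is orthogonal to $\mathcal K$. Let $y\perp\mathcal K$ be the Hermitian solution of $\mathcal B(y)=h$. Equation \eqref{expand} gives $K^\perp=\eta^{2\gamma}(c^2y+\mathrm o(1))$, and \eqref{cubic} becomes
\begin{equation}\label{psi}
\ii\eta\Tr(W_0M)=\eta^{3\gamma}(c^3\psi+\mathrm o(1)),\qquad \psi=2\Tr(hy)-\Tr h^2.
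\end{equation}
Since $y-h=G_0\cS(y)G_0$, we have $\psi=\Tr y^2-\Tr\cS(y)^2\ge0$.

\item \textit{The cubic term is non-zero.} Suppose that $\psi=0$. Then $y=y_++y_-$ with $\cS(y_\pm)=\pm y_\pm$. By Lemma \ref{fixed}, $y_\pm=u_\pm W_0$, where $a_iu_\pm=\pm u_\pm a_i$ for $i\ge1$. Put $u=u_++u_-$ and $v=u_+-u_-$, so that $a_iu=va_i$ and $a_iv=ua_i$. The equation $\mathcal B(y)=h$ reads $G_0uG_0-v=G_0W_0$, whence
\[
G_0u-vG_0=W_0=uG_0-G_0v.
\]
As $a_0=G_0+\cS(G_0)$, we obtain $a_0u-va_0=W_0-\cS(W_0)=0$. Thus $(u,v)$ is an endomorphism of $L$.

In type I, $u=v$ is scalar. In type II, $u=\alpha\oplus\alpha'$ and $v=\alpha'\oplus\alpha$ for scalars $\alpha,\alpha'$. In both cases $G_0u=vG_0$, which contradicts $W_0>0$. Hence $\psi>0$, and \eqref{psi} gives $\gamma=1/3$. It also shows that $c^3$ is a positive multiple of $\ii$, so $c=-\ii$.

\item \textit{The rates.} Let $\lambda$ be an eigenvalue of $T$ tending to one. By Proposition \ref{boundary}, $|1-\lambda|\ge1-r\gtrsim\eta^{1-\gamma}$. Let $\Pi$ be the spectral projection of $T_0$ onto $\mathcal F$. Perturbation of a semisimple eigenvalue gives
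\[
|1-\lambda|\lesssim\|\Pi(T-T_0)\Pi\|+\|T-T_0\|^2.
\]
For $\gamma=1/2$, this is $\mathrm O(\eta^{1/2})$.

Let $\gamma=1/3$. For $Y=u\overline{W_0}\in\mathcal F$, we have
\[
(T-T_0)(Y)=KG_0Y+Y(KG_0)^{\intercal}+\mathrm O(\eta^{2/3}).
\]
By \eqref{ward0} and a dimension count, the fixed points of $T_0^*$ are the matrices $Y'=W_0u'$ with $u'$ an intertwiner. The matrix $K_2=u\overline{W_0}u'^*$ lies in $\mathcal K$, so \eqref{vanish} gives
\[
\Tr(Y'^*KG_0Y)=\Tr(W_0KG_0K_2)=0.
\]
Both fixed spaces are closed under transposition, so $Y(KG_0)^{\intercal}$ is also orthogonal to $Y'$. Hence $\Pi(T-T_0)\Pi=\mathrm O(\eta^{2/3})$.
\end{enumerate}
In both cases $|1-\lambda|\asymp\eta^{1-\gamma}$. By \eqref{order}, $\atm(L)=\nu(1-\gamma)/2$, and step 1 completes the proof.
\end{proof}

Together with \eqref{rho} and the case $\gamma=1$, Propositions \ref{bulk} and \ref{edge} prove Theorem \ref{thm3}.

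\begin{proof}[of Corollary \ref{cor}]
Let $L$ linearise $P-E$. Suppose that $a_1,\ldots,a_d$ have a common null vector $y$. Then $a_0y\ne0$, since $L$ is full. According as $y^*a_0y$ is non-zero or zero, a constant congruence brings $L$ to the form
\[
(\pm1)\oplus L'\qquad\text{or}\qquad\begin{pmatrix}0&1&0\\1&p&q^*\\0&q&L'\end{pmatrix}.
\]
Either way, $L$ is congruent over $\cA$ to the direct sum of an invertible matrix and the smaller Hermitian pencil $L'$. Iterating, we reach a reduced Hermitian pencil $\Lambda$, which is stable by (F2). Up to invertible summands, it is congruent to $E-P$. If $\overline P=P$, every step can be chosen real, so $\Lambda=\overline\Lambda=\Lambda^t$. This proves part 2.

By the min--max principle, congruence preserves a spectral gap on one side of zero. Under the hypothesis of part 1, $\Lambda(s)$ therefore has such a gap and is not invertible. In the bulk, $\im G_0<0$. At a cusp, step 4 above gives
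\[
G(a_0+z)=G_0-\ii(z/\ii)^{1/3}W_0+\mathrm o(|z|^{1/3}).
\]
These Puiseux expansions hold up to the real axis, so in both cases the density is positive on both sides of zero. Only the soft edge remains. The limit of $m_n'/E^n$ follows by dominated convergence.
\end{proof}

We finish with an example in which the atom detects a symmetry that the coefficients of $P$ do not display.

\begin{example}[A hidden real structure]
Take $\eps=(1,1)$, $y=x_1+\ii x_2$, and
\[
P=\alpha\,yy^*+\alpha'y^*y,\qquad \alpha,\alpha'\ge0,\quad\alpha+\alpha'>0.
\]
Let $E=\max\supp\mu_P>0$. Comparing coefficients shows that $E-P$ is not a product of two linear polynomials. Corollary \ref{cor} therefore applies, and we claim that
\[
\lim_{n\to\infty}\frac{m_n'}{E^n}=\mu_P'(\{E\})=\begin{cases}1/4,&\alpha\alpha'(\alpha-\alpha')=0,\\0,&\text{otherwise.}\end{cases}
\]

If $\alpha=\alpha'$, then $\overline P=P$. If $\alpha\alpha'=0$, then $\overline P\ne P$, but $E-P$ is equivalent to the reduced pencil $\left(\begin{smallmatrix}t&y^*\\y&t\end{smallmatrix}\right)$ for some $t>0$. Conjugation exchanges $y$ and $y^*$, which is undone by exchanging the two coordinates. This exchange squares to one, so $\nu_c=1$.

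Conversely, suppose that $\nu_c\ne0$, so $E-P\sim E-\overline P$. Their determinants are proportional on matrix tuples of each size, and they agree at zero. Since $P$ is homogeneous, $\Tr P^3=\Tr\overline P^3$ on all tuples. We may substitute arbitrary matrices $U,V$ for $y,y^*$, and the difference of these traces is
\[
3\alpha\alpha'(\alpha-\alpha')\Tr\big(U^2VUV^2-U^2V^2UV\big).
\]
The two words are not rotations of each other, so $\alpha\alpha'(\alpha-\alpha')=0$.
\end{example}

\end{document}
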